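# A Sharp Computational Threshold for Distributionally Robust SVMs with Adversarial Data Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust optimization (DRO) protects a model against test-time shifts of radius $\rho$. Li, Diakonikolas and Diakonikolas solved it efficiently when an $\epsilon$-fraction of the training data is corrupted and the covariance is at most $\sigma^2I$. Their error is of order $\sqrt\epsilon$, with a matching information-theoretic lower bound. For support vector machines, however, error $O(\epsilon)$ is statistically possible once scores are clipped to $[-1,1]$. We determine how much of this improvement is available in polynomial time. An efficient learner can compete with the optimum at the larger radius $\bar\rho=\sqrt{\rho^2+\sigma^2\epsilon}$. Up to $O(\epsilon)$ terms, doing better is NP-hard, even for separable data and even if the learner may output any function of constantly many linear forms. The best excess risk of such learners is therefore $1-\rho/\bar\rho\pm O(\epsilon)$. We also show that the exponent in the known $\epsilon^{1/4}$ rate under anti-concentration is NP-hard to improve. Finally, the threshold $\bar\rho$ holds for arbitrary predictors against statistical query algorithms with subquadratic sample complexity.

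## 1 Introduction

A classifier can fail because its training data were corrupted, or because its test data have shifted. Li, Diakonikolas and Diakonikolas [LDD25] proposed a model that keeps these two difficulties separate. The learner is judged on the worst distribution in a Wasserstein ball around the clean distribution $P$, but it sees $P$ only through corrupted samples.

**Definition 1.1 (Strong Contamination).** Let $0<\epsilon<1/2$. An *$\epsilon$-corrupted sample* from $P$ is obtained by drawing $N$ independent points from $P$ and letting an adversary, who sees all of them, overwrite at most $\epsilon N$.

We study the support vector machine (SVM) instance of this model [LDD25, Section 4.1]. Here $P$ is a distribution on $\mathbb R^d\times\{\pm1\}$ with $\mathbb E[xx^\top]\preceq\sigma^2I$. The distance $W_1$ charges $\|x-x'\|_2$ for moving a covariate and forbids changing labels. With the hinge loss $h(t)=(1-t)_+$, define

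$$\mathrm{Risk}_\rho(f)=\sup_{P':\,W_1(P,P')\le\rho}\mathbb E_{P'}\,h(yf(x)),\qquad \mathrm{OPT}(\rho)=\inf_{f\text{ linear}}\mathrm{Risk}_\rho(f).$$

The algorithm of [LDD25] attains risk $\mathrm{OPT}(\rho)+O(\sigma\|w^*\|_2\sqrt\epsilon)$, where $w^*$ is the optimal weight vector. Under anti-concentration, the error becomes $O(\epsilon^{1/4})$.

The accompanying lower bound [LDD25, Lemma 4.8] hides an $\epsilon$-fraction of clean points on which the loss has magnitude of order $1/\sqrt\epsilon$. A classifier can protect itself from such points. If its score is clipped to $[-1,1]$, its decisions do not change, and no point costs more than $2$. The lower bound thus leaves open whether the classifiers themselves can be much better. Clipping makes the loss nonconvex, a direction that [LDD25] also leaves open. We ask:

*How far can an efficient learner improve on the rates $\sqrt\epsilon$ and $\epsilon^{1/4}$ if it may apply a nonlinear link to its scores?*

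Our main result identifies the limit, including its constant. Throughout, write

$$\bar\rho=\sqrt{\rho^2+\sigma^2\epsilon}.$$

**Theorem 1.2 (Main Theorem, Informal; see Theorems 3.2 and 4.3 and Corollary 4.6).** *Given $\epsilon$-corrupted samples:*

1. *With unlimited computation, a clipped linear predictor of risk $\mathrm{OPT}(\rho)+O(\epsilon)$ can be found.*
2. *In polynomial time, a clipped linear predictor of risk $\mathrm{OPT}(\bar\rho)+O(\epsilon)$ can be found.*
3. *Let $\bar\rho\le\sigma/2$ and assume $\mathsf{NP}\ne\mathsf{RP}$. No polynomial-time learner that outputs a function of constantly many linear forms can guarantee risk $\mathrm{OPT}(r)+c$ if $c<1-r/\bar\rho-\epsilon$.*

For these efficient learners, contamination costs as much as a second shift of radius $\sigma\sqrt\epsilon$, orthogonal to the first. At $\rho=\sigma\sqrt\epsilon$, for example, the statistically optimal excess risk tends to $0$ with $\epsilon$, while the best efficient excess risk tends to $1-1/\sqrt2$. Part 3 is our main contribution. Parts 1 and 2 use standard tools and show that the barrier is computational and sharp.

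We prove two further lower bounds. Theorem 4.8 shows that, under anti-concentration, it is NP-hard to improve the rate $\epsilon^{1/4}$ by more than a factor $O(\log^{1/4}(1/\epsilon))$. Theorem 4.9 recovers the threshold $\bar\rho$ for arbitrary predictors, against statistical query algorithms whose accuracy corresponds to $d^{2-\Omega(1)}$ samples.

### 1.1 Technical Overview

**Hiding a separator behind outliers.** Let $\xi$ equal $1$ with probability $1-q$ and $-(1-q)/q$ otherwise. It has mean zero and variance below $1/q$. Suppose that $yx$ has independent coordinates with this law. Any one coordinate separates the data perfectly once a $q$-fraction of outliers is repaired. In contrast, a linear form without a large coefficient is nearly a centered Gaussian, so it reveals almost nothing about $y$.

This is a dictatorship test that spends the covariance budget on the outliers. We combine it with the Smooth Label Cover subspace of [KS11, GRSW16, BRS15]. The combination is an orthogonal projection, so it loses nothing in covariance, margin or outlier fraction. This is why the final constant is exact.

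**Why the radii add in quadrature.** We place two populations in orthogonal subspaces. Separating the first takes weight norm $a$, and the test-time adversary can make a $\rho a$ mass of it uninformative. Separating the second takes weight norm $b$. It has mass $\sigma\sqrt\epsilon\,b$, and its separator is NP-hard to find. The clean data are separable with norm $R=\sqrt{a^2+b^2}$, while an efficient learner loses $\rho a+\sigma\sqrt\epsilon\,b$. The best choice of $(a,b)$ makes this loss $\bar\rho R$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{TV}$ for the total variation distance between laws. The symbol $G$ denotes a standard Gaussian vector independent of everything else. Let $\mathrm{clip}(t)=\max\{-1,\min\{1,t\}\}$ and $\bar h(t)=h(\mathrm{clip}(t))=1-\mathrm{clip}(t)$. Then $0\le\bar h\le\min\{h,2\}$.

Rescaling $x$ reduces every statement to the case $\sigma=1$, which we assume in all proofs.

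### 2.1 DRO and sampling

**Fact 2.1 ([SKM19]).** $\mathrm{OPT}(r)=\inf_w\{\mathbb E_P\,h(yw\cdot x)+r\|w\|\}$.

It follows that $\mathrm{OPT}(r)\le1$, and that $\mathrm{OPT}(r)\ge(r/r')\,\mathrm{OPT}(r')$ for $r\le r'$. Every minimizer at radius $r>0$ has norm at most $1/r$.

**Fact 2.2.** *Let $\mathbb E[xx^\top]\preceq I$, fix $\bar w$ with $\|\bar w\|^2\le1/\epsilon$, and draw $N\ge Cd\log(2d)/\epsilon^3$ clean samples, where $C$ is a large absolute constant. With probability at least $0.9$:*

1. *For every $w$, the empirical mean of $\bar h(yw\cdot x)$ is within $\epsilon$ of its expectation.*
2. *The set $S=\{i:\|x_i\|^2\le d/\epsilon\}$ satisfies $|S|\ge(1-2\epsilon)N$ and $\frac1N\sum_{i\in S}x_ix_i^\top\preceq(1+\epsilon)I$.*
3. *The empirical mean of $h(y\bar w\cdot x)$ is within $\epsilon$ of its expectation.*

Item 1 is the VC inequality for halfspaces, since $\bar h(t)=\int_{-1}^1\mathbb I\{t<s\}\,ds$. Item 2 follows from Markov's inequality and the scalar and matrix Chernoff bounds [Tro12]. Item 3 is Chebyshev's inequality, since the variance is at most $\|\bar w\|^2$.

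### 2.2 Smooth Label Cover

An instance consists of a regular graph $(V,E)$ and, for each edge $e$ and endpoint $v$, a map $\pi_{ev}:[n]\to[n']$. A labeling $\ell:V\to[n]$ *satisfies* $e=(v,v')$ if $\pi_{ev}(\ell(v))=\pi_{ev'}(\ell(v'))$.

**Fact 2.3 ([GRSW16]; see [BRS15, Theorem 2.1]).** *For all $\zeta,\nu>0$ there are constants $n,n'$, and a constant $J$ depending only on $\zeta$, for which the following cases are NP-hard to distinguish. In a YES instance, some labeling satisfies every edge. In a NO instance, every labeling satisfies less than a $\zeta$-fraction of the edges. The instances have three further properties:*

- *For every $v$ and $i\ne i'$, at most a $\nu$-fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.*
- *Every fiber $\pi_{ev}^{-1}(j)$ has size at most $J$.*
- *Every set of $\alpha|V|$ vertices spans at least $\alpha^2|E|/2$ edges.*

Let $H\subseteq\mathbb R^{V\times[n]}$ be the subspace of vectors $\psi=(\psi_v)_{v\in V}$ such that

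$$\sum_{i\in\pi_{ev}^{-1}(j)}\psi_v(i)=\sum_{i\in\pi_{ev'}^{-1}(j)}\psi_{v'}(i)\qquad\text{for all }e=(v,v')\in E\text{ and }j\in[n'].\tag{1}$$

The next lemma is the decoding argument of [BRS15, Section 3.3]. Appendix A proves it in this form.

**Lemma 2.4.** *For every $\tau\in(0,1)$ there are $\zeta,\nu>0$ such that the following holds in every NO instance. If $\psi\in H$ and $\mathbb E_v\|\psi_v\|^2\le1$, then less than a $\tau$-fraction of the vertices have $\|\psi_v\|_\infty\ge\tau$.*

## 3 Data-contaminated DRO with Nonlinear Links: Formulation and Algorithm

### 3.1 Problem Formulation

**Definition 3.1 (Efficient $k$-index learner).** A *$k$-index predictor* is a function $f(x)=g(Wx)$, where $W$ is a rational $k\times d$ matrix and $g:\mathbb R^k\to\mathbb R$ is Borel. An *efficient $k$-index learner* is a randomized algorithm that outputs such a predictor using $\mathrm{poly}(d)$ time and $\epsilon$-corrupted samples. It *guarantees* a bound on a class of distributions if, for every $P$ in the class and every adversary, the bound holds with probability at least $0.9$.

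The case $k=1$ includes linear predictors, clipped linear predictors and halfspaces, with or without an intercept. Our reductions read only $W$, so the representation of $g$ is irrelevant.

In the lower bounds, $k,\epsilon,\sigma,\rho$ and the other problem parameters are fixed rational constants, and the running time may depend on them arbitrarily. A learner reads polynomially many bits of each sample. The reductions can generate these bits up to negligible statistical error.

### 3.2 Algorithm and Analysis

For the corrupted sample $(x_i,y_i)_{i\le N}$, define

$$\widehat\Psi(w)=\frac1N\sum_i\bar h(y_iw\cdot x_i)+\rho\|w\|.$$

**Algorithm 1** (for $\sigma=1$).

1. By semidefinite programming, find weights $\omega\in[0,1]^N$, supported on the points with $\|x_i\|^2\le d/\epsilon$, such that $\sum_i\omega_i\ge(1-4\epsilon)N$ and $\frac1N\sum_i\omega_ix_ix_i^\top\preceq(1+\epsilon)^2I$.
2. For $j=1,\dots,\lceil1/\epsilon\rceil$, let $R_j=j\epsilon/\bar\rho$ and $\mu_j=\bar\rho/R_j$. Compute the minimizer $w_j$ of $\frac1N\sum_i\omega_ih(y_iw\cdot x_i)+\frac{\mu_j}2\|w\|^2$.
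3. Output $\mathrm{clip}(w_j\cdot x)$ for the $j$ that minimizes $\widehat\Psi(w_j)$.

**Theorem 3.2.** *Let $N\ge Cd\log(2d)/\epsilon^3$. With probability at least $0.9$:*

1. *If $w$ minimizes $\widehat\Psi$ to within $\epsilon$, then $\mathrm{Risk}_\rho(\mathrm{clip}(w\cdot x))\le\mathrm{OPT}(\rho)+7\epsilon$.*
2. *Algorithm 1 runs in polynomial time, and its output $f$ satisfies $\mathrm{Risk}_\rho(f)\le\mathrm{OPT}(\bar\rho)+O(\epsilon)$.*

*Proof.* Let $\bar w$ be a minimizer at radius $\bar\rho$, so that $\|\bar w\|\le1/\bar\rho\le1/\sqrt\epsilon$. Assume the events of Fact 2.2.

Let $\Psi(w)=\mathbb E_P\bar h(yw\cdot x)+\rho\|w\|$. The clipped loss is $\|w\|$-Lipschitz in $x$, so $\mathrm{Risk}_\rho(\mathrm{clip}(w\cdot x))\le\Psi(w)$. Corruption changes $\widehat\Psi$ by at most $2\epsilon$, so $|\widehat\Psi-\Psi|\le3\epsilon$ everywhere. Since $\inf\Psi\le\mathrm{OPT}(\rho)$, part 1 follows.

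For part 2, the indicator of the uncorrupted indices in $S$ satisfies Step 1 with slack. Split the weighted hinge loss as $L_{\rm good}+L_{\rm bad}$, over the uncorrupted and corrupted indices. By Cauchy–Schwarz, $L_{\rm bad}$ is $\Delta$-Lipschitz with $\Delta=(1+\epsilon)\sqrt\epsilon$.

Choose $j$ with $\|\bar w\|\le R_j\le\|\bar w\|+\epsilon/\bar\rho$, and write $\mu=\mu_j$. Strong convexity gives

$$\begin{aligned}L_{\rm good}(w_j)+\tfrac\mu2\|w_j\|^2&\le L_{\rm good}(\bar w)+\tfrac\mu2\|\bar w\|^2+\Delta\|w_j-\bar w\|-\tfrac\mu2\|w_j-\bar w\|^2\\&\le L_{\rm good}(\bar w)+\tfrac\mu2R_j^2+\tfrac{\Delta^2}{2\mu}.\end{aligned}$$

We also have $\rho\|w_j\|\le\frac\mu2\|w_j\|^2+\frac{\rho^2}{2\mu}$ and $\rho^2+\Delta^2\le(1+\epsilon)^2\bar\rho^2$. Therefore

$$L_{\rm good}(w_j)+\rho\|w_j\|\le L_{\rm good}(\bar w)+(1+\epsilon)^2\bar\rho R_j\le\mathrm{OPT}(\bar\rho)+O(\epsilon),$$

where the last step uses Fact 2.2(3) and $\bar\rho\|\bar w\|\le1$.

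The uncorrupted indices carry weight at least $(1-5\epsilon)N$. Hence $\widehat\Psi(w_j)\le L_{\rm good}(w_j)+\rho\|w_j\|+10\epsilon$, and the output of Step 3 satisfies the claim. Solving the convex programs to inverse-polynomial accuracy adds only $O(\epsilon)$. ∎

## 4 Lower Bounds

### 4.1 A Separator That Is Hard to Find

**Proposition 4.1.** *Fix $q\in(0,1)$, $\eta,\delta>0$ and $k\ge1$. For suitable $\zeta,\nu$, an instance of Fact 2.3 yields in polynomial time a sampler for a vector $Z\in\mathbb R^D$ and a polynomial-time test on $k\times D$ matrices, with the following properties.*

1. *In a NO instance, the test rejects every matrix.*
2. *In a YES instance, there are a unit vector $u$ and a random vector $Z^*$ such that*
$$\mathrm{TV}(Z,Z^*)\le q,\qquad u\cdot Z^*=1,\qquad\mathbb E[Z^*Z^{*\top}]\preceq I/q.$$
*Moreover, every rejected matrix $W$ satisfies*
$$\mathrm{TV}\big(W(Z^*+\eta G),\,W(-Z^*+\eta G)\big)\le\delta.$$

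*Proof.* Choose a rational $\tau\in(0,1)$ so small that

$$k\tau+\sqrt\tau+\frac{2\sqrt k\,\tau}\eta+\frac{k^{3/2}\sqrt\tau}{q^2\eta^3}\le\delta,\tag{2}$$

and take $\zeta,\nu$ from Lemma 2.4. Let $D=n|V|$, let $\Pi_H$ be the orthogonal projector onto $H$, and put $m_{v,i}=\sqrt{|V|}\,\Pi_He_{v,i}$. Then

$$\mathbb E_v\sum_im_{v,i}m_{v,i}^\top=\Pi_H\preceq I.\tag{3}$$

To sample $Z$, draw a uniform vertex $v$ and independent variables $\xi_1,\dots,\xi_n$. Each $\xi_i$ equals $1$ with probability $1-q$ and $-(1-q)/q$ otherwise. Set

$$Z=\sum_i\xi_im_{v,i}.$$

Note that $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2\le1/q$ and $\mathbb E|\xi_i|^3\le1/q^2$.

Given $W$, let $\Pi$ project onto its row space. Call $v$ *heavy* if $\max_i\|\Pi m_{v,i}\|^2\ge k\tau^2$. The test accepts if at least a $k\tau$-fraction of the vertices are heavy. It needs only rational linear algebra.

*NO instances.* Let $o_1,\dots,o_{k'}$, with $k'\le k$, be an orthonormal basis of the row space, and put $\psi^j=\sqrt{|V|}\,\Pi_Ho_j$. Then $\psi^j\in H$, $\mathbb E_v\|\psi^j_v\|^2\le1$, and $\|\Pi m_{v,i}\|^2=\sum_j\psi_v^j(i)^2$. A heavy vertex thus has $\|\psi_v^j\|_\infty\ge\tau$ for some $j$. By Lemma 2.4 and a union bound, the test rejects.

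*YES instances.* Let $\ell$ satisfy every edge, and set $u=|V|^{-1/2}\sum_ve_{v,\ell(v)}$. This unit vector satisfies (1), so $u\cdot m_{v,i}=\mathbb I\{i=\ell(v)\}$.

Obtain $Z^*$ from $Z$ by resetting $\xi_{\ell(v)}$ to $1$. This changes $Z$ with probability at most $q$, and it gives $u\cdot Z^*=1$. Given $v$, the second-moment matrix of the coefficients is still diagonal, with entries at most $1/q$. By (3), $\mathbb E[Z^*Z^{*\top}]\preceq I/q$.

Now let $W$ be rejected, and write $c_{v,i}=\Pi m_{v,i}$. By (3), $\mathbb E_v\sum_i\|c_{v,i}\|^2\le k$. By Markov's inequality, all but a $(k\tau+\sqrt\tau)$-fraction of the vertices are not heavy and satisfy $\sum_i\|c_{v,i}\|^2\le k/\sqrt\tau$. Fix such a vertex. Then

$$\max_i\|c_{v,i}\|\le\sqrt k\,\tau,\qquad\sum_i\|c_{v,i}\|^3\le k^{3/2}\sqrt\tau.$$

For a Borel set $A$, let $\phi(z)=\Pr[W(z+\eta G)\in A]$. Since $W=W\Pi$, we have $\phi(z)=\phi(\Pi z)$. The function $\phi$ is a Gaussian smoothing of an indicator. Its $j$-th derivative along any unit vector is therefore at most $\eta^{-j}\,\mathbb E|\mathrm{He}_j(G_1)|\le\sqrt{j!}\,\eta^{-j}$ in absolute value, where $\mathrm{He}_j$ is the $j$-th Hermite polynomial.

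Following Lindeberg's method, pass from $\Pi Z^*$ to $-\Pi Z^*$ by negating one summand at a time. For $i\ne\ell(v)$, the variables $\xi_i$ and $-\xi_i$ have the same first two moments. By Taylor's theorem, this step changes $\mathbb E\phi$ by at most

$$2\cdot\frac{\sqrt6}{6\eta^3}\,\mathbb E|\xi_i|^3\,\|c_{v,i}\|^3\le\frac{\|c_{v,i}\|^3}{q^2\eta^3}.$$

The step $i=\ell(v)$ changes it by at most $2\|c_{v,i}\|/\eta$. Summing over $i$ and averaging over $v$ bounds $|\mathbb E\phi(Z^*)-\mathbb E\phi(-Z^*)|$ by the left side of (2). Since $A$ was arbitrary, the claim follows. ∎

Our instances have $d=D+1$ and $x=(x_0,x')$. We call a predictor $g(w_0x_0+Wx')$ *rejected* if the test rejects $W$.

**Lemma 4.2.** *Suppose that each instance yields an efficiently samplable distribution $Q$. Suppose also that, in a YES instance, there is a distribution $P$ in a class $\mathcal P$ such that $\mathrm{TV}(P,Q)\le\epsilon$ and every rejected predictor violates a given risk bound under $P$. If an efficient $k$-index learner guarantees this bound on $\mathcal P$, then $\mathsf{NP}=\mathsf{RP}$.*

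*Proof.* Run the learner, within its time bound, on $N$ independent samples from $Q$, and apply the test to its output. A NO instance is never accepted.

In a YES instance, couple these samples with independent samples from $P$ so that the number of differences is dominated by $\mathrm{Bin}(N,\epsilon)$. A binomial variable with success probability above $1/N$ is at least its mean with probability above $1/4$ [GM14]. Applying this to $N-\mathrm{Bin}(N,\epsilon)$ shows that there are at most $\epsilon N$ differences with probability at least $1/4$. (The case $N=1$ is immediate.)

Consider the adversary that substitutes the $Q$-sample on this event and otherwise does nothing. The learner fails against it with probability at most $0.1$. So the test accepts with probability at least $0.15$. ∎

### 4.2 The Threshold

Let $\mathcal P(\sigma,R)$ be the class of distributions with $\mathbb Ex=0$ and $\mathbb E[xx^\top]\preceq\sigma^2I$ for which some $w^*$ with $\|w^*\|\le R$ has $yw^*\cdot x\ge1$ almost surely. On this class $\mathrm{OPT}(r)\le rR$, so Algorithm 1 attains risk $\bar\rho R+O(\epsilon)$.

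**Theorem 4.3.** *Fix $\epsilon\in(0,1/2)$, $\sigma>0$, $\rho\ge0$, $k\ge1$, $\delta>0$ and $R\in[2/\sigma,\,1/\bar\rho]$. Put*

$$R'=\begin{cases}R&\text{if }\sigma\rho R\ge\bar\rho,\\ \sqrt{R^2-\sigma^{-2}}&\text{otherwise.}\end{cases}$$

*Unless $\mathsf{NP}=\mathsf{RP}$, no efficient $k$-index learner guarantees $\mathrm{Risk}_\rho(f)\le\bar\rho R'-\delta$ on $\mathcal P(\sigma,R)$.*

We first choose the parameters of the construction and describe the test-time shift.

**Lemma 4.4.** *In the setting of Theorem 4.3 with $\sigma=1$, there are $p,q\in(0,1)$ and $a,b>0$ with*

$$pq<\epsilon,\qquad\frac{1-p}{a^2}<1,\qquad\frac p{qb^2}<1,\qquad a^2+b^2<R^2,\qquad\min\{1,p+\rho a\}>\bar\rho R'-\frac\delta2.$$

*Proof.* Put

$$b_0=\frac{\sqrt\epsilon R'}{\bar\rho},\qquad a_0=\sqrt{R^2-b_0^2},\qquad p_0=\frac{\epsilon R'}{\bar\rho},\qquad q=\frac{\bar\rho}{R'}.$$

We have $q<1$, because $\bar\rho\le1/2$ and $R'\ge\sqrt3$. We have $p_0\le\bar\rho R'\le1$, because $\epsilon\le\bar\rho^2$. Also $p_0q=\epsilon$ and $p_0=qb_0^2$.

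Next, $a_0^2=(R^2-R'^2)+(\rho R'/\bar\rho)^2$. In both cases of the definition of $R'$, this gives $a_0\ge\max\{1,\rho R'/\bar\rho\}$. In particular, $p_0+\rho a_0\ge\bar\rho R'$. All five inequalities now hold for $(a,b,p)=(\lambda a_0,\lambda b_0,\lambda^3p_0)$ with $\lambda<1$ close enough to $1$. ∎

**Lemma 4.5.** *Suppose that $P$ has an "easy" component of mass $1-p$, on which $y$ is uniform and $x=(y/a,0)$. Call the remaining component "hard", and let $\mathrm{adv}(f)=|\mathbb E[y\,\mathrm{clip}(f(x))\mid\text{hard}]|$. Then every Borel $f$ satisfies*

$$\mathrm{Risk}_\rho(f)\ge\min\{1,p+\rho a\}-\mathrm{adv}(f).$$

*Proof.* Move easy points of total mass $\min\{1-p,\rho a\}$ to the origin, taking half from each label. The transport cost is at most $\rho$. The moved points have average loss $\frac12[h(f(0))+h(-f(0))]\ge1$. Since $h\ge\bar h$, the hard points have average loss at least $1-\mathrm{adv}(f)$. The remaining points have nonnegative loss. ∎

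*Proof of Theorem 4.3.* Take $p,q,a,b$ from Lemma 4.4. Choose $t$ so large that $\beta=\Pr[|G_1|>t]$ satisfies $pq+\beta\le\epsilon$ and $\beta\le\delta/8$. Then choose $\eta\in(0,1/t)$ so small that

$$\frac{p\,(1/q+\eta^2)}{b^2}\le1,\qquad a^2+\frac{b^2}{(1-\eta t)^2}\le R^2.\tag{4}$$

Apply Proposition 4.1 with parameters $q,\eta,\delta/4,k$. The observed distribution $Q$ has a uniform label $y$ and covariate

$$x=\begin{cases}(y/a,\ 0)&\text{with probability }1-p,\\ \big(0,\ (yZ+\eta G)/b\big)&\text{with probability }p.\end{cases}\tag{5}$$

In a YES instance, let $G^*$ be $G$ conditioned on $|u\cdot G|\le t$. It is centered, has second moment at most $I$, and satisfies $\mathrm{TV}(G,G^*)=\beta$. Define the clean distribution $P$ by (5), with $(Z^*,G^*)$ in place of $(Z,G)$. Then $\mathrm{TV}(P,Q)\le pq+\beta\le\epsilon$.

Under $P$, the covariate is centered and its second-moment matrix is block diagonal. By Lemma 4.4 and (4), this matrix is at most $I$. The vector $w^*=(a,\ bu/(1-\eta t))$ has norm at most $R$ and satisfies $yw^*\cdot x\ge1$ almost surely. Thus $P\in\mathcal P(1,R)$.

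Let $f$ be rejected. On the hard component, the laws of $Wx'$ given $y=1$ and given $y=-1$ are within total variation distance $\delta/4+2\beta\le\delta/2$. Hence $\mathrm{adv}(f)\le\delta/2$, and Lemma 4.5 gives $\mathrm{Risk}_\rho(f)>\bar\rho R'-\delta$. Lemma 4.2 completes the proof. ∎

**Corollary 4.6.** *Assume $\mathsf{NP}\ne\mathsf{RP}$, and consider all distributions with $\mathbb E[xx^\top]\preceq\sigma^2I$.*

1. *If $\bar\rho\le\sigma/2$, $r\ge0$ and $c<1-r/\bar\rho-\epsilon$, then no efficient $k$-index learner guarantees $\mathrm{Risk}_\rho(f)\le\mathrm{OPT}(r)+c$.*
2. *For all $\rho\ge0$, the best bound on $\mathrm{Risk}_\rho(f)-\mathrm{OPT}(\rho)$ that an efficient $k$-index learner can guarantee is*
$$1-\frac{\rho}{\sqrt{\rho^2+\sigma^2\epsilon}}\pm O(\epsilon).$$

*Proof.* For part 1, apply Theorem 4.3 with $R=1/\bar\rho$, so that $\mathrm{OPT}(r)\le r/\bar\rho$. It suffices to check that $\bar\rho R'\ge1-\epsilon$. If $\rho\ge\bar\rho^2$, then $\bar\rho R'=1$. Otherwise $\rho<\bar\rho/2$, which gives $\bar\rho^2\le4\epsilon/3$ and $\bar\rho R'=\sqrt{1-\bar\rho^2}\ge1-\epsilon$.

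For the upper bound in part 2, combine Theorem 3.2 with

$$\mathrm{OPT}(\bar\rho)-\mathrm{OPT}(\rho)\le(1-\rho/\bar\rho)\,\mathrm{OPT}(\bar\rho)\le1-\rho/\bar\rho.$$

For the lower bound, use part 1 with $r=\rho$ if $\bar\rho\le1/2$. If $\bar\rho>1/2$, then $1-\rho/\bar\rho\le\epsilon/\bar\rho^2<4\epsilon$, and no negative excess is possible when $y$ is uniform and independent of $x$. ∎

**Remark 4.7.** Theorem 4.3 and its proof have three further consequences.

(i) *The error term of [LDD25].* If $\rho\le\sigma\sqrt\epsilon$, then $\bar\rho R'-\rho R\ge0.15\,\sigma R\sqrt\epsilon$. So in this range the term $\sigma\|w^*\|\sqrt\epsilon$ is computationally necessary for every choice of link.

(ii) *Classification error.* Let $\rho=0$. A $\pm1$-valued predictor has error $\mathrm{Risk}_0/2$. Thresholding a clipped predictor $f$ at a uniform point of $[-1,1]$ gives a halfspace of expected error $\mathrm{Risk}_0(f)/2$, and the threshold can be chosen on the sample at cost $O(\epsilon)$. So for margin $\gamma=1/R\ge\sigma\sqrt\epsilon$, and assuming $\mathsf{NP}\ne\mathsf{RP}$, the best error of an efficient halfspace learner is $(1+o(1))\,\sigma\sqrt\epsilon/(2\gamma)$ as $\gamma/\sigma\to0$.

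(iii) *Ensembles.* The theorem also covers convex combinations of polynomially many $[-1,1]$-valued $k$-index predictors. The reduction accepts if any of the matrices is accepted, and $\mathrm{adv}$ is convex on such predictors.

### 4.3 Application to SVMs under Anti-concentration

The $O(\epsilon^{1/4})$ guarantees of [DKK+19] and [LDD25, Section 4.1] assume that no thin slab around the origin carries much mass. We show that their exponent cannot be improved efficiently, even if this holds at every scale. By Theorem 3.2, the statistically achievable excess risk is still $O(\epsilon)$.

**Theorem 4.8.** *Fix $\epsilon\in(0,1/2)$ and $k\ge1$. Put $p=\big(\epsilon/(32\ln(4/\epsilon))\big)^{1/4}$, and let $0\le\rho\le\sigma p^2/12$. Consider the distributions in $\mathcal P(\sigma,3/(\sigma p))$ that satisfy*

$$\Pr[|v\cdot x|\le\lambda\sigma]\le12\lambda\qquad\text{for all unit vectors }v\text{ and all }\lambda>0.$$

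*Unless $\mathsf{NP}=\mathsf{RP}$, no efficient $k$-index learner guarantees $\mathrm{Risk}_\rho(f)<\mathrm{OPT}(\rho)+p/4$ on this class.*

*Proof.* Let $t=\sqrt{2\ln(4/\epsilon)}$ and $q=\epsilon/(2p)$. Then $t\ge2$, $p^4=\epsilon/(16t^2)$, $p<1/3$ and $q^4=\epsilon^3t^2<1$. Also $\beta=\Pr[|G_1|>t]\le\epsilon/2$.

Apply Proposition 4.1 with $\eta=1/(6t)$ and $\delta=1/2-\epsilon$. Let $U$ be an independent uniform variable on $[-1,1]$. The distribution $Q$ has a uniform label $y$ and covariate

$$x=\begin{cases}\big(y(2+U)/3,\ \ G/3\big)&\text{with probability }1-p,\\ \big(pU/3,\ \ 2tp\,yZ+pG/3\big)&\text{with probability }p.\end{cases}$$

In a YES instance, define $P$ by substituting $(Z^*,G^*)$ as before. Then $\mathrm{TV}(P,Q)\le pq+\beta\le\epsilon$.

*Moments.* Under $P$ we have $\mathbb Ex=0$, $|x_0|\le1$ and $\mathbb E[x_0x']=0$. Furthermore,

$$\mathbb E[x'x'^\top]\preceq\Big(\frac19+\frac{4t^2p^3}q\Big)I=\Big(\frac19+\frac12\Big)I.$$

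*Separability.* Let $w=(2t,u)$. On the first component, $yw\cdot x\ge2t/3-t/3\ge tp$. On the second, $yw\cdot x\ge2tp-2tp/3-tp/3=tp$. So $w/(tp)$ has zero hinge loss and norm at most $3/p$. In particular, $\mathrm{OPT}(\rho)\le p/4$.

*Anti-concentration.* Fix a unit vector $v=(v_0,v')$, and condition on $y$, $Z^*$ and the component. Then $v\cdot x$ is a constant plus $s(\pm v_0U+v'\cdot G^*)$, where $s=1/3$ on the first component and $s=p/3$ on the second.

If $|v_0|\ge1/\sqrt2$, the density of $v_0U$ is below $1$. Otherwise the density of $v'\cdot G^*$ is at most $1/((1-\beta)\sqrt\pi)<1$. Hence the unconditional density of $v\cdot x$ is at most $3(1-p)+p\cdot3/p\le6$, which gives the required bound.

*Risk.* On the second component, $x_0$ is independent of $(y,x')$, and $x'=2tp(yZ^*+\eta G^*)$. A rejected $f$ therefore has $|\mathbb E[y\,\mathrm{clip}(f(x))]|\le\delta+2\beta\le1/2$ on that component. Thus $\mathrm{Risk}_\rho(f)\ge\mathrm{Risk}_0(f)\ge p/2$, and Lemma 4.2 applies. ∎

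### 4.4 Arbitrary Predictors

A statistical query (SQ) algorithm with tolerance $\tau$ submits functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E_Q\phi$ up to an adversarial error of at most $\tau$. This models access to about $\tau^{-2}$ samples from the corrupted distribution $Q$. Both Algorithm 1 and the algorithm of [LDD25] use a number of samples nearly linear in $d$. In this regime, the same threshold holds for SQ algorithms with no restriction on the predictor.

**Theorem 4.9.** *Fix $\epsilon,\sigma,\rho,R,\delta$ as in Theorem 4.3, and fix $c\in(0,1)$. Consider an SQ algorithm that makes at most $2^{d^{c/3}}$ queries of tolerance $d^{-1+c}$ and outputs any Borel function $f$. There are $P\in\mathcal P(\sigma,R)$, a distribution $Q$ with $\mathrm{TV}(P,Q)\le\epsilon$, and a valid oracle for $Q$, such that $\mathrm{Risk}_\rho(f)>\bar\rho R'-\delta$ with probability $1-o(1)$ as $d\to\infty$.*

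The proof, in Appendix B, replaces Proposition 4.1 by a hidden-direction distribution that matches three Gaussian moments.

## 5 Additional Related Work

### 5.1 DRO and Robust Stochastic Optimization

The closest work is [LDD25], whose model we use. Its $\epsilon^{1/4}$ rate extends the one obtained for $\rho=0$ in [DKK+19]. Other ways of combining shifts with outliers appear in [NGS23, DBB26], and minimax rates for contaminated convex optimization appear in [GLZW24]. The lower bounds in these papers are information-theoretic.

The connection between Wasserstein robustness and the clipped hinge (ramp) loss is developed in [HW23]. Variance-based outlier removal for halfspaces goes back to [KLS09], and its soft version followed by hinge minimization is from [ABL17]. Our use of strong convexity is the usual stability argument for regularized minimizers [BE02].

### 5.2 Hardness of Learning Noisy Halfspaces

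Weak agnostic learning by halfspaces is NP-hard [GR09, FGKP09, FGRW12]. Those results do not give a tradeoff between covariance, margin and noise rate. For covariates in the unit ball and margin $\gamma$, [DKM19] proves NP-hardness of approximation within $(1/\gamma)^{1/\mathrm{polyloglog}(1/\gamma)}$. That problem is solvable in polynomial time for every fixed $\gamma$. Under a covariance bound, Theorem 4.3 gives hardness at fixed margins, with a matching algorithm.

Daniely [Dan16] proves hardness for improper learning under average-case assumptions, with subpolynomial approximation ratios. Li [Li26] proves a $\sqrt\epsilon$ barrier that is specific to degree-two reweighting certificates.

Our reduction uses existing machinery. Folding over Smooth Label Cover, including hardness against functions of constantly many halfspaces, is due to Khot and Saket [KS11]. We follow its Hilbert-space form in [GRSW16, BRS15]. Dictatorship tests based on moment matching appear in [FGRW12]. The hidden-direction SQ method is from [DKS17], and [DKS19] used three matching moments to obtain a quadratic barrier for robust regression. What is new here is a test that exactly meets the covariance and contamination budgets, and its combination with an orthogonal Wasserstein shift.

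## 6 Conclusion

For distributionally robust SVMs, clipping removes the statistical barrier at $\sqrt\epsilon$ but leaves a computational one. Efficient index models can compete with the radius $\sqrt{\rho^2+\sigma^2\epsilon}$ and, up to $O(\epsilon)$ terms, with no smaller radius. Our results do not cover learners that use both unrestricted predictors and quadratically many samples or more. That case remains open, as do the sharp thresholds for other losses and transport costs.

## Appendix A: Proof of Lemma 2.4

Set $\zeta=\tau^8/1024$, which determines $J$. Then set $\Lambda=32J^2/\tau^3$ and $\nu=\tau^2/(16\Lambda^2)$.

Suppose that $\psi$ violates the lemma. By Markov's inequality, the set

$$V_0=\{v:\ \|\psi_v\|_\infty\ge\tau,\ \|\psi_v\|^2\le2/\tau\}$$

has size at least $\tau|V|/2$. It therefore spans at least $\tau^2|E|/8$ edges. For $v\in V_0$, define

$$S_v=\{i:|\psi_v(i)|\ge\tau/2\},\qquad A_v=\{i:|\psi_v(i)|\ge\tau/(4J)\}.$$

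Then $|S_v|\le8/\tau^3$ and $|A_v|\le\Lambda$.

The map $\pi_{ev}$ fails to be injective on $A_v$ for at most a $\nu\Lambda^2/2$ fraction of the edges at $v$. Discarding all such edges removes at most $\nu\Lambda^2|E|=\tau^2|E|/16$ of them. At least $\tau^2|E|/16$ edges inside $V_0$ remain.

Let $e=(v,v')$ be one of these. Choose $i$ with $|\psi_v(i)|\ge\tau$, and let $j=\pi_{ev}(i)$. The other elements of $\pi_{ev}^{-1}(j)$ lie outside $A_v$, so the left side of (1) has absolute value at least $3\tau/4$. On the right side, at most one index lies in $A_{v'}$, and the others contribute at most $\tau/4$ in total. Hence some $i'\in S_{v'}$ has $\pi_{ev'}(i')=j$.

Label each $v\in V_0$ independently and uniformly from $S_v$. Each remaining edge is satisfied with probability at least $\tau^6/64$. The expected fraction of satisfied edges is then at least $\tau^8/1024=\zeta$, which is impossible in a NO instance. ∎

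## Appendix B: Proof of Theorem 4.9

**Lemma B.1.** *For every $q\in(0,1)$ there is a random variable $T$, with a bounded and compactly supported density, such that*

$$\mathbb ET=\mathbb ET^3=0,\qquad\mathbb ET^2=1,\qquad|T|\ge\sqrt q,\qquad\Pr[T<0]\le q.$$

*Proof.* Choose $q'$ with $q/(1+q)<q'<\min\{q,1/2\}$. Let $T_0$ equal $\sqrt{q'/(1-q')}$ with probability $1-q'$, and $-\sqrt{(1-q')/q'}$ otherwise. Then $|T_0|>\sqrt q$. Also, $T_0$ has mean $0$, variance $1$ and third moment $-\kappa$ for some $\kappa>0$.

For $s\in[0,2\kappa]$ and large $L$, replace $T_0$ by $L$ with probability $s/L^3$. Then add an independent uniform variable on $[-1/L,1/L]$. As $L\to\infty$, the mean, variance and third central moment tend to $0$, $1$ and $s-\kappa$, uniformly in $s$. For large $L$, continuity gives a value of $s$ at which the third central moment vanishes. Standardizing the resulting variable proves the lemma. ∎

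For a law $A$ on $\mathbb R$ and a unit vector $u\in\mathbb R^D$, let $A_u$ be distributed as $A$ along $u$ and as an independent standard Gaussian on $u^\perp$. The next lemma is the correlation argument of [DKS17].

**Lemma B.2.** *Let $A$ match the first $m\ge0$ moments of $\mathcal N(0,1)$, and let $\chi=\chi^2(A,\mathcal N(0,1))<\infty$. Let $\mathcal S$ be a set of unit vectors whose pairwise inner products are at most $\theta$ in absolute value. If $|\phi|\le1$ and $\tau^2\ge2\chi\theta^{m+1}$, then at most $4\chi/\tau^2$ vectors $u\in\mathcal S$ have $|\mathbb E_{A_u}\phi-\mathbb E\phi(G)|>\tau$.*

*Proof.* Let $L_u$ be the density of $A_u$ relative to the Gaussian. Expanding in orthonormal Hermite polynomials gives

$$\mathbb E[(L_u-1)(L_{u'}-1)]=\sum_{j>m}\alpha_j^2\,(u\cdot u')^j,\qquad\text{where }\sum_{j>m}\alpha_j^2=\chi.$$

Suppose that $M$ vectors deviate by more than $\tau$ with the same sign. Applying Cauchy–Schwarz to $\mathbb E[\phi\sum_u(L_u-1)]$ gives $M^2\tau^2\le M\chi+M^2\chi\theta^{m+1}$. Hence $M\le2\chi/\tau^2$. ∎

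*Proof of Theorem 4.9.* Take $p,q,a,b$ from Lemma 4.4 and $T$ from Lemma B.1. Let $A$ and $A^*$ be the laws of $T$ and $|T|$, and let $D=d-1$. Define $Q_u$, $P_u$ and $Q_0$ by (5) with $\eta=0$, taking $\sqrt q\,Z$ to have law $A_u$, $A_u^*$ and $\mathcal N(0,I)$, respectively.

Then $\mathrm{TV}(P_u,Q_u)\le pq<\epsilon$. Under $P_u$ we have $u\cdot Z\ge1$ and $\mathbb E[ZZ^\top]=I/q$. So $P_u\in\mathcal P(1,R)$, with separator $(a,bu)$.

By Hoeffding's inequality, normalized random sign vectors give a set $\mathcal S$ of size $\exp(\Omega(D^{c/2}))$ with $\theta=D^{-1/2+c/4}$. The oracle for $Q_u$ answers with the expectation under $Q_0$ whenever that answer is valid, and with the true expectation otherwise.

Fix the randomness of the algorithm. Let $f$ be its output when every query is answered according to $Q_0$. Apply Lemma B.2, with $m=3$ and $\tau=d^{-1+c}$, to each query of this run, viewed on the hard component as a function of $\sqrt q\,Z$ after averaging over $y$. For all but $O(2^{d^{c/3}}d^2)=o(|\mathcal S|)$ vectors $u$, the run on $Q_u$ is identical and outputs $f$.

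Under $Q_0$, the label is independent of the covariate on the hard component, so $\mathrm{adv}(f)=0$. Apply Lemma B.2 to $A^*$, with $m=0$ and $\tau=\delta/2$. It shows that $\mathrm{adv}(f)\le\delta/2$ under $P_u$ for all but $O(1)$ vectors $u$.

By Lemma 4.5, the output has risk above $\bar\rho R'-\delta$ for a $1-o(1)$ fraction of $u\in\mathcal S$. Averaging over the randomness of the algorithm gives a single $u$ for which this happens with probability $1-o(1)$. ∎
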